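# Superfast methods are optimal even when the source code is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower complexity bounds of Convex Optimization assume that a method sees the objective only through an oracle. We remove this assumption. Let a convex function with Lipschitz-continuous derivatives up to order $p$ be given by the text of a program, which computes its derivatives up to order $q$, with high accuracy, in time $W$. We prove that finding an $\epsilon$-solution takes time
$$\left(W\epsilon^{-2/(3r+1)}\right)^{1\pm o(1)},\qquad r=\min\{p,\ 2\lfloor q/2\rfloor+1\},$$
when $1/\epsilon$ is a small power of $W$. The lower bound holds for arbitrary randomized algorithms, provided that at least one of the Strong Exponential Time Hypothesis, the 3SUM conjecture and the APSP conjecture is true. In particular, reading the program cannot improve the exponent in the rate $k^{-2}$ of the fast gradient method, or in the rate $k^{-5}$ of superfast second-order methods, however smooth the objective is. We obtain similar results for linear systems and for nonsmooth minimization.

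**Keywords:** Convex Optimization, lower complexity bounds, tensor methods, second-order methods, fine-grained complexity

## 1 Introduction

**Motivation.** In [20], Nesterov constructed a second-order method which converges faster than the lower bound $k^{-7/2}$ of [2]. There was no contradiction, since the bound had been proved for a wider problem class. He concluded that the order $q$ of the method and the order $p$ of smoothness must be treated as two separate parameters.

For black-box methods, this two-dimensional picture is now well understood. The rate of [20] was improved to $k^{-5}$, up to logarithms, in [14]. Higher orders were studied in [1], and Dorn [10] obtained matching bounds for almost all pairs $(p,q)$. Up to logarithms, the number of oracle calls is $\epsilon^{-\alpha}$, where
$$\alpha=\frac{2}{3r+1},\qquad r=\min\{p,\ 2\lfloor q/2\rfloor+1\}. \tag{1.1}$$
The exponents $1/\alpha$ of the corresponding rates are as follows.

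| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| $q=1$ | 2 | 2 | 2 | 2 | 2 |
| $q=2$ | | 7/2 | 5 | 5 | 5 |
| $q=3$ | | | 5 | 5 | 5 |
| $q=4$ | | | | 13/2 | 8 |

The lesson of [20] is that each assumption behind a lower bound is a possible way around it. All entries of this table share one assumption which is usually false in practice: that the oracle cannot be opened. A real oracle is a program. We can read it, differentiate it, and share work between its calls. The known proofs say nothing about such methods, since their worst functions become trivial once we see the formula. For special structures, the black-box bounds can indeed be beaten [17]. Can this be done in general?

We show that it cannot, unless all three central conjectures of fine-grained complexity are false. The whole table describes the *running time* of algorithms with full access to the program (Theorems 1 and 3). As far as we know, no such result was available even for $p=q=1$.

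The hard programs have two features which should be stated at once.

- If $r=p$, they return exact derivatives. If $r<p$, their error is $\epsilon^c$, where $c$ is any constant fixed in advance. The optimal methods tolerate this error.
- In the basic result, they use random bits and fail with an exponentially small probability. Under the 3SUM or the APSP conjecture they can be deterministic, at the price of a larger dimension.

The idea is as follows. We split a hard combinatorial problem into $T$ tasks. Each takes time about $W$, but its answer can be checked much faster. We then take a classical chain function, whose $i$th direction encodes the answers to the first $i$ tasks. The program does not know these directions. It decodes from the test point all directions which this point noticeably involves, checks them, and solves *one* new task. This suffices for computing the derivatives. On the other hand, any approximate minimizer reveals *all* $T$ answers.

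The closest earlier work that we know is by Dobzinski and Vondrák [9]. They used list decoding of a unique witness to turn oracle bounds for submodular maximization into computational hardness. Paths with verifiable vertices give cryptographic hardness of local search and of Nash equilibria [8, 13]. These results concern superpolynomial hardness. Our problem is solvable in polynomial time, and we need the exact ratio between the costs of minimization and of evaluation. The checkable tasks come from [4, 7, 26], and related tasks serve as proofs of work in [3]. The chain functions are variants of those in [2, 10, 19].

**Contents.** In Section 2 we verify that the black-box upper bounds survive the errors of the program. In Section 3 we show how to hide a batch of tasks in an orthonormal system, and in Section 4 we construct hard batches. Section 5 contains the main theorem. In Section 6 we apply the same technique to linear systems and nonsmooth problems. Section 7 lists the remaining questions.

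**Notation and generalities.** We use the Euclidean norm in $\mathbb R^n$ and the induced norms of multilinear forms. Denote by $L_k(f)$ the Lipschitz constant of $D^kf$. The class $\mathcal F_p$ consists of convex functions $f:\mathbb R^n\to\mathbb R$ such that
$$L_1(f),\dots,L_p(f)\le1,$$
and which have a minimizer $x^*$ with $\|x^*\|\le1$. A point $x$ is an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$. The integers $1\le q\le p$ are fixed, constants may depend on them, and $\epsilon$ is sufficiently small.

Time is counted on a random-access machine with words of logarithmic length. Algorithms may be randomized and must succeed with probability at least $2/3$. Points are written in binary. A point *has $B$ digits*, $B\ge1$, if its coordinates are multiples of $2^{-B}$ bounded by $2^B$ in absolute value.

**Definition 1** *An instance with accuracy $\delta\ge0$ consists of a function $f\in\mathcal F_p$, numbers $\epsilon$ and $W$, and a program of length at most $W$ with the following property. At any point $x$ with $B$ digits, it stops in time $WB^2$ and returns rational symmetric forms $G_0,\dots,G_q$ such that*
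$$\|G_k-D^kf(x)\|\le\delta,\qquad k=0,\dots,q. \tag{1.2}$$
*If the program uses random bits, then (1.2) must hold, for each $x$, with probability at least $1-2^{-1/\epsilon}$.*

An algorithm receives $n$, $\epsilon$, $W$ and the text of the program. It must return an $\epsilon$-solution.

We use two combinatorial problems. In both, $M$ denotes the number of candidate solutions, and $\tilde O(\cdot)$ hides powers of $\ln M$.

- **Orthogonal Vectors (OV).** Given two lists of $N$ vectors from $\{0,1\}^d$ with $d=\lceil\ln^2N\rceil$, decide whether a vector of the first list is orthogonal to a vector of the second. Here $M=N^2$.
- **Exact Triangle (ET).** Given three $N\times N$ matrices with entries in $\{0,\dots,N^b\}$, decide whether $w_1(i,j)+w_2(j,k)=w_3(i,k)$ for some $i,j,k$. Here $M=N^3$.

The *OV conjecture* says that there is no $\eta>0$ for which OV is solvable in time $O(M^{1-\eta})$. The *ET conjecture* says that there is no $\eta>0$ for which ET is solvable in time $O(M^{1-\eta})$ for every fixed $b$.

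The OV conjecture follows from the Strong Exponential Time Hypothesis [25]. The ET conjecture follows from the 3SUM conjecture [21, 23], and also from the conjecture on All-Pairs Shortest Paths (APSP) [23, 24]. All of them are taken in their usual versions for randomized algorithms.

## 2 Tensor methods with inexact programs

The rates in this section are known for exact oracles. We give a proof since we need upper and lower bounds in the same model. The use of even derivatives follows [1, 20], and the outer scheme is the damped variant [6] of the acceleration in [15]; see also [10].

Let $\|y-x^*\|\le3$. Define
$$\Phi(z)=f(z)+\tfrac1{r+1}\|z-y\|^{r+1},\qquad z(y)=\arg\min_z\Phi(z).$$
The optimality condition reads
$$\nabla f(z(y))=\lambda\,(y-z(y)),\qquad \lambda=\|z(y)-y\|^{r-1}, \tag{2.1}$$
with $\lambda=1$ for $r=1$. By convexity, $\langle y-z(y),z(y)-x^*\rangle\ge0$. Hence,
$$\|z(y)-x^*\|\le\|y-x^*\|. \tag{2.2}$$

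**Lemma 1** *Let (1.2) hold with $\delta\in(0,\frac12]$. Then $z(y)$ can be found with error $O(\delta^{1/(r+1)})$ by $O(\ln\frac1\delta)$ calls of the program at points with $O(\ln\frac n\delta)$ digits, and $(n/\delta)^{O(1)}$ other operations.*

**Proof:**
Let $z$ be the current point, $\|z\|\le4$. Put
$$s(h)=f(z+h)+f(z-h)-2f(z),\qquad E(h)=2\sum_{2\le k\le r,\ k\text{ even}}\tfrac1{k!}D^kf(z)[h]^k.$$
By (1.1), all derivatives in $E$ have order at most $q$. Taylor's formula gives $|s(h)-E(h)|\le\|h\|^{r+1}$. For $r\ge2$, it also gives
$$\nabla^2E(h)\succeq\nabla^2s(h)-2\|h\|^{r-1}I\succeq-2\|h\|^{r-1}I.$$
Therefore, the model
$$\psi(h)=f(z)+\langle\nabla f(z),h\rangle+E(h)+\|h\|^{r+1}+\tfrac1{r+1}\|z+h-y\|^{r+1}$$
is convex. Since $0\le f(z+h)-f(z)-\langle\nabla f(z),h\rangle\le s(h)$, we have
$$\Phi(z+h)\le\psi(h)\le\Phi(z+h)+s(h)+2\|h\|^{r+1}. \tag{2.3}$$

Let $u=z(y)-z$, $\Delta=\Phi(z)-\Phi(z(y))$, and $\varphi(t)=f(z+tu)$. By uniform convexity of the regularizer ([18], Lemma 4.2.3),
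$$\Delta\ge\int_0^1t\varphi''(t)\,dt+\tfrac{2^{1-r}}{r+1}\|u\|^{r+1}.$$
On $[-1,1]$, the nonnegative function $\varphi''$ differs by at most $\|u\|^{r+1}$ from a polynomial of degree at most $r-2$. (For $r=1$, this polynomial is zero and the bound holds almost everywhere.) All norms on the space of such polynomials are equivalent, so $\varphi''=O(\Delta)$ on $[-1,1]$. Thus $s(\tau u)=O(\tau^2\Delta)$ for $\tau\in[0,1]$, and (2.3) gives
$$\psi(\tau u)-\Phi(z(y))\le(1-\tau+C\tau^2)\Delta$$
with a constant $C\ge1$.

We minimize $\psi$ over the ball $\|z+h\|\le4$, which contains $\tau u$ by (2.2). On this ball, $\nabla\psi$ is bounded and is known with error $O(\delta)$. Hence, $O(\delta^{-2})$ steps of the projected subgradient method give accuracy $O(\delta)$, without new calls of the program. We round the resulting point $z+h$ towards zero and take it as the next point.

By (2.3), its residual in $\Phi$ is at most $(1-\frac1{4C})\Delta+O(\delta)$. We start from $z=0$, where $\Delta=O(1)$. After $O(\ln\frac1\delta)$ steps, $\Delta=O(\delta)$, and therefore $\|u\|=O(\delta^{1/(r+1)})$. $\square$

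Consider the following scheme.

> **Accelerated Method** (2.4)
>
> **Initialization.** Set $x=v=0$, $A=1$, and $K=\lceil2\epsilon^{-\alpha}\rceil$.
>
> **While $A<2/\epsilon$, iterate:**
>
> **1.** Set $a=A/K$, $\tau=(A+a)/a^2$, and $y=(Ax+av)/(A+a)$.
>
> **2.** Compute $z=z(y)$, $\lambda=\|z-y\|^{r-1}$, $g=\lambda(y-z)$, and $\omega=\tau/\max\{\tau,\lambda\}$.
>
> **3.** Update $A_+=A+\omega a$, $\ v_+=v-\omega ag$, and $x_+=[(1-\omega)Ax+\omega(A+a)z]/A_+$.

**Theorem 1** *There is a constant $c_0$ such that all instances with $\delta\le\epsilon^{c_0}$ can be solved in time*
$$O\left(W\epsilon^{-\alpha}\ln^4\tfrac n\epsilon\right)+(n/\epsilon)^{O(1)}. \tag{2.5}$$

**Proof:**
Let $\mathcal E=A(f(x)-f^*)+\frac12\|v-x^*\|^2$. Initially, $\mathcal E\le1$. Consider first an exact step. By (2.1), $g=\nabla f(z)$. Using convexity, and then the inequality $\omega\lambda a^2\le A+a$, we get
$$\begin{aligned}\mathcal E_+-\mathcal E&\le\omega\langle g,A(z-x)+a(z-x^*)\rangle-\omega a\langle g,v-x^*\rangle+\tfrac12\omega^2a^2\|g\|^2\\&=\omega(A+a)\langle g,z-y\rangle+\tfrac12\omega^2a^2\|g\|^2\ \le\ -\tfrac12\omega\lambda(A+a)\|z-y\|^2.\end{aligned}$$

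A step with $\omega=1$ multiplies $A$ by $1+1/K$. If $\omega<1$, then
$$\lambda>\tau>K^2\epsilon/2>\epsilon^{1-2\alpha}=\epsilon^{3\alpha(r-1)/2}.$$
This is impossible for $r=1$. For $r>1$, it gives $\|z-y\|^2>\epsilon^{3\alpha}$, so $\mathcal E$ decreases by at least $\frac12(K+1)^2\epsilon^{3\alpha}\ge2\epsilon^\alpha$. Hence, there are $O(\epsilon^{-\alpha}\ln\frac1\epsilon)$ steps. Also, by (2.2),
$$\|x_+-x^*\|\le\max\{\|x-x^*\|,\|v-x^*\|\}.$$

Now compute $z$ by Lemma 1 with $\delta=\epsilon^{c_0}$. On bounded sets, the triple $(x_+,v_+,A_+)$ is a Lipschitz function of $z$ with constant $\epsilon^{-O(1)}$. So, for large $c_0$, the computed and rounded triple and its energy differ by at most $\epsilon^2$ from those of the exact step. The number of steps is $o(1/\epsilon)$. By induction, $\mathcal E\le2$, the points $x$ and $v$ stay within distance $3$ from $x^*$, and the count of steps changes at most by a constant factor.

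At the end, $f(x)-f^*\le2/A\le\epsilon$. The probability that some call of the program fails is $o(1)$. $\square$

## 3 Hiding a computation in an orthonormal system

We need to represent binary words by unit vectors, so that a word can be recovered from any point which has a small correlation with its vector. We use the following fact ([12], with the root-finding procedure of [22] and exhaustive search over the field).

**Fact.** *Given $\nu$ distinct points of the plane $\mathbb F_Q^2$, all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{k\nu}$ of these points can be found deterministically in time polynomial in $\nu$ and $Q$.*

The next construction is a concatenation of interleaved Reed–Solomon codes. We decode them one component at a time, as in [11].

**Lemma 2** *There is an absolute constant $a$ with the following property. For any $S\ge1$ and $\theta\in\{\frac12,\frac14,\dots\}$, there is a map $v(\cdot)$ from $\{0,1\}^S$ to the unit vectors of $\mathbb R^m$ with binary rational coordinates, such that:*

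1. *The dimension $m$ and the time for computing $v(y)$ are $O(S^{1.01}\theta^{-a})$.*
2. *Given $x$ with $B$ digits, we can compute deterministically, in time $O(S^{1.01}\theta^{-a}B^2)$, a list of at most $\theta^{-a}$ words containing all $y$ with $|\langle v(y),x\rangle|>\theta\|x\|$.*

**Proof:**
For short words, let $v(y)$ be the coordinate vector of $\mathbb R^{2^S}$ with index $y$. Then the list has at most $\theta^{-2}$ elements and is found by inspection.

*Reducing the length.* Fix an integer $k\ge2$. Assume that, for words of any length, we have a code $v'$ for the threshold $\theta/2$ with lists of size at most $\ell$. Let $\mu=\theta^2/4$, and let $Q$ be the smallest power of four with $Q\ge8k\ell/\mu^2$.

After padding by zeros, we read $y$ as a tuple of polynomials over $\mathbb F_Q$ of degree less than $k$. The tuple $y(\xi)$ of their values at $\xi\in\mathbb F_Q$ is a word of length at most $S/k+\log_2Q$. Define
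$$v(y)=Q^{-1/2}\big(v'(y(\xi))\big)_{\xi\in\mathbb F_Q}.$$

Given $x=(x_\xi)$, we decode every block $x_\xi$ and obtain lists $\mathcal L_\xi$. If $y(\xi)\in\mathcal L_\xi$ for exactly $g$ values of $\xi$, then, by the Cauchy–Schwarz inequality,
$$|\langle v(y),x\rangle|\le\left(\sqrt{g/Q}+\theta/2\right)\|x\|.$$
So, each word that we must find has $g>\mu Q$.

Call a tuple of $j$ polynomials *plausible* if, for at least $\mu Q$ values of $\xi$, its value coincides with the first $j$ components of some element of $\mathcal L_\xi$. We claim that there are fewer than $2\ell/\mu$ plausible tuples. Indeed, choose one such element for each of these $\xi$. Then every tuple gets a set of at least $\mu Q$ pairs $(\xi,\text{element})$, and the sets of two distinct tuples share fewer than $k$ pairs. Thus, $R=\lceil2\ell/\mu\rceil$ tuples would cover at least
$$R\left(\mu Q-\tfrac12(R-1)k\right)\ge\tfrac78R\mu Q>\ell Q$$
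pairs. But there are only $\ell Q$ pairs.

The same bound holds for the candidates for any single component of $y$. They can be found by the Fact, since $\sqrt{k\ell Q}<\mu Q$. We extend the plausible tuples by one component at a time, keeping for each tuple the set of list elements which still match it. Each extension takes time $Q^{O(1)}$. Thus, we get a list of size at most $8\ell/\theta^2$ by $Q$ calls of the inner decoder and $SQ^{O(1)}$ other operations. Encoding has the same recursive bound.

*Choice of parameters.* We apply this reduction $L$ times, where $L$ is a constant and $k=\max\{2,\lceil S^{1/L}\rceil\}$. All list sizes are at most $\theta^{-O_L(1)}$, independently of $S$. Hence, all field sizes are at most $\bar Q=k\theta^{-O_L(1)}$.

At depth $i$, there are at most $\bar Q^i$ calls, for words of length at most $S/k^i+2\log_2\bar Q$. At depth $L$, we use the coordinate vectors, in dimension at most $2\bar Q^2$. Since $k^L\le2^LS$, the total cost is $O(Sk^C\theta^{-O_L(1)}B^2)$, where $C$ does not depend on $L$. It remains to take $L\ge100C$. $\square$

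**Definition 2** *A batch of $T$ tasks with answers $y_1,\dots,y_T\in\{0,1\}^S$ is a pair of programs.*

- *$\mathrm{Solve}(i)$ deterministically returns $y_i$ in time $W_s$.*
- *$\mathrm{Check}(i,y)$ runs in time $W_c$. It always accepts $y_i$, and it rejects any other word with probability at least $\frac12$.*

*The batch is deterministic if $\mathrm{Check}$ uses no random bits.*

Given a batch, take the code of Lemma 2 for words of length $TS$, and let $n=Tm$. We split $\mathbb R^n$ into $T$ blocks of size $m$. Let $v_i$ be the vector whose $i$th block is
$$v(y_1,\dots,y_i,0,\dots,0),$$
and whose other blocks are zero. The vectors $v_1,\dots,v_T$ are orthonormal. Denote $t_i(x)=\langle v_i,x\rangle$.

The following procedure has an integer parameter $\nu\ge1$. For deterministic batches, $\nu=1$.

> **Recovery at the point $x$** (3.1)
>
> **1.** For each $i=1,\dots,T$, decode the $i$th block of $x$ by Lemma 2.
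>
> **2.** Accept a word $(u_1,\dots,u_T)$ of the $i$th list if, for every $l\le i$, it passes $\nu$ independent runs of $\mathrm{Check}(l,u_l)$.
>
> **3.** Let $j$ be the largest index of a list with an accepted word, or $j=0$ if there is none. Read $y_1,\dots,y_j$ from this word.
>
> **4.** If $j<T$, compute $y_{j+1}=\mathrm{Solve}(j+1)$.
>
> **5.** Return $j$ and all $y_i$, $v_i$ with $i\le\min\{j+1,T\}$.

**Theorem 2** *Procedure (3.1) runs in time*
$$W_s+O\left(\nu T^2\theta^{-a}W_c+T^4\theta^{-a}S^{1.01}B^2\right). \tag{3.2}$$
*With probability at least $1-T\theta^{-a}2^{-\nu}$, and always for a deterministic batch, the returned answers and vectors are correct, and*
$$\sum_{i>j}t_i^2(x)\le\theta^2\|x\|^2. \tag{3.3}$$

**Proof:**
There are at most $T\theta^{-a}$ words in all lists. Together with Lemma 2, this gives (3.2). A word of the $i$th list with $(u_1,\dots,u_i)\ne(y_1,\dots,y_i)$ is accepted with probability at most $2^{-\nu}$. If no such word is accepted, the output is correct.

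Denote by $x^{(i)}$ the $i$th block of $x$. If $|t_i(x)|>\theta\|x^{(i)}\|$, then the true word belongs to the $i$th list and is accepted, so that $i\le j$. Therefore $|t_i(x)|\le\theta\|x^{(i)}\|$ for all $i>j$, and (3.3) follows. $\square$

Two properties of (3.1) are essential. Its text can be written without knowing any answer. And it calls Solve at most once, at any point of the space. This is why $v_i$ encodes all the first $i$ answers.

## 4 Hard batches of tasks

We need batches in which checking is much cheaper than solving, and whose total cost $TW_s$ is close to $M$. The first construction is the polynomial technique of [4, 26].

**Lemma 3** *Let $T,J\le N^{1/4}$ be positive integers. From an input of OV or ET we can construct, in time $\tilde O(M/N)$, a batch of $T$ tasks with*
$$S=\tilde O(J),\qquad W_s=\tilde O\left(\frac MT\right),\qquad W_c=\tilde O\left(\frac M{TJ}\right).$$
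*Its answers decide the input problem in time $\tilde O(M/T)$.*

**Proof:**
Split the first list of OV, or the range of the index $k$ in ET, into $TJ$ groups of equal size. If necessary, we repeat some elements, which does not affect the existence of a solution. A group is described by a binary vector $\xi$ of length $\tilde O(M/(NTJ))$. For OV, it consists of the vectors of the group. For ET, it consists of the digits of the corresponding columns of $w_2$ and $w_3$.

The number of solutions in a group equals $\Gamma(\xi)$, where $\Gamma$ is an integer polynomial, common to all groups. It has degree $e=\tilde O(1)$ and can be evaluated by $\tilde O(M/(TJ))$ ring operations. For OV, it is the sum of the products $\prod_l(1-u_lu'_l)$ over all pairs $(u,u')$.

For ET, it is the sum over all triples of the indicator of an equality $u+u'=u''$. To write this indicator, pad the three numbers by a leading zero, and put $c_l=u_l\oplus u'_l\oplus u''_l$. The equality holds if and only if $c_0=0$ and each $c_{l+1}$ is the majority of $u_l,u'_l,c_l$. So, the indicator is a product of $O(\ln N)$ polynomials, each depending on at most six digits.

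Choose a prime $P\in(M,2M]$ by random sampling. We assign $J$ groups to each task. Let $\xi_i(\tau)$ be the vector polynomial over $\mathbb F_P$ of degree less than $J$, whose values at $\tau=1,\dots,J$ describe the groups of the $i$th task. The answer $y_i$ is the list of coefficients of
$$\pi_i(\tau)=\Gamma(\xi_i(\tau)),\qquad \deg\pi_i<eJ.$$

One value of $\xi_i$ costs $\tilde O(J^2+M/(NT))$ operations. Hence, one value of $\pi_i$ costs $\tilde O(M/(TJ))$.

The program Solve computes $eJ$ values and interpolates. The program Check rejects malformed words, and compares the proposed polynomial with $\pi_i$ at one random point. Two distinct polynomials agree at fewer than $eJ$ points, which is a vanishing fraction of the field. Finally, since $P>M$, the values $\pi_i(1),\dots,\pi_i(J)$ give the exact numbers of solutions in the groups. $\square$

For deterministic checks, we use the modular certificates of [7].

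**Lemma 4** *Let $T\le N^{1/20}$. There is a randomized procedure which, given an input of ET, runs in time $\tilde O(M^{0.97})$ and does one of the following.*

- *It declares that a solution exists. If there is none, this happens with probability $o(1)$.*
- *It constructs a deterministic batch of $T$ tasks with $S,W_c=\tilde O(M^{0.97})$ and $W_s=\tilde O(M/T)$, whose answers decide the input problem in time $\tilde O(M^{0.97})$.*

**Proof:**
Choose a random prime $P\in[N^{0.1},2N^{0.1}]$. Call a triple *suspicious* if it satisfies the equation modulo $P$.

Multiply the matrices $(X^{w_1(i,j)})$ and $(X^{w_2(j,k)})$ over the ring $\mathbb Z[X]/(X^P-1)$ by Strassen's algorithm. This takes time $\tilde O(PN^{2.81})=\tilde O(M^{0.97})$. The coefficient of $X^{w_3(i,k)}$ in the entry $(i,k)$ is the number of suspicious triples with these $i$ and $k$.

A nonzero integer of size $N^{O(1)}$ has $O(1)$ prime divisors in our interval, which contains $\Omega(N^{0.1}/\ln N)$ primes. So, if there is no solution, the expected number of suspicious triples is $O(N^{2.9}\ln N)$. If their number exceeds $N^{2.91}=M^{0.97}$, we declare that a solution exists. By Markov's inequality, the probability of a mistake is $o(1)$.

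Otherwise, split the range of $i$ into $T$ almost equal parts. The answer to a task is the sorted list of suspicious triples in its part, padded by zeros. Solve finds it by enumeration. The length of this list is already known, and we store it in Check. This program verifies the length, the padding, the strict order, and that every listed triple is suspicious and belongs to the part. Only the true list passes. Finally, all solutions are among the suspicious triples. $\square$

## 5 Lower bounds for the running time

Let $T$ be a power of four, and let $v_1,\dots,v_T$ be the vectors of Section 3. Put
$$\rho=T^{-1/2},\qquad\gamma=\frac\rho{4T},\qquad t_0(x)\equiv\rho,\qquad s_i(x)=t_{i-1}(x)-t_i(x).$$
Define
$$F(x)=\sum_{i=1}^T\phi(s_i(x)),\qquad \phi(s)=\begin{cases}(s-\gamma)_+^{\,r+1},&\text{if } r=p,\\ s^{r+1},&\text{if } r<p.\end{cases} \tag{5.1}$$
In the second case, $r$ is odd and $q\le r$ by (1.1). Thus, $F$ is always convex.

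Far from the origin, we replace $F$ by a quadratic function. Let $\chi$ be the convolution of $s_+$ with the probability density on $[-1,1]$ proportional to $(1-s^2)^{p+1}$. This is a convex piecewise polynomial function of class $C^{p+2}$, with rational coefficients. It satisfies
$$0\le\chi'\le1,\qquad\chi(s)=0\ \text{ for } s\le-1,\qquad\chi(s)=s\ \text{ for } s\ge1.$$
Let $H(x)=7^{r+1}(\|x\|^2-2)$, and
$$\bar f(x)=\begin{cases}F(x)+\chi(H(x)-F(x)),&\|x\|\le2,\\ H(x),&\|x\|>2.\end{cases} \tag{5.2}$$

**Lemma 5** *There is an integer $C_p$, depending only on $p$, such that $f=\bar f/C_p$ belongs to $\mathcal F_p$. For*
$$\epsilon=\frac{T\gamma^{r+1}}{2C_p}=\Theta\left(T^{-1/\alpha}\right), \tag{5.3}$$
*every $\epsilon$-solution satisfies $\|x\|\le2$ and $t_T(x)>\rho/2$.*

**Proof:**
The linear part of the map $x\mapsto s(x)=(s_i(x))$ has norm at most two. Hence, for $\|x\|\le3$, we have
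$$\|s(x)\|\le7,\qquad 0\le F(x)\le7^{r+1},\qquad\|\nabla F(x)\|\le2(r+1)7^r.$$
Since $\sum|u_i|^k\le\|u\|^k$ for $k\ge2$, on the same ball
$$\|D^kF(x)\|\le2^k\sup_{|s|\le7}|\phi^{(k)}(s)|,\qquad 2\le k\le p+1.$$
For $k=p+1$, this is understood as a bound for the Lipschitz constant of $D^pF$. None of these bounds depends on $T$ or $n$.

If $2\le\|x\|\le3$, then $H-F\ge1$. So, the first formula in (5.2) is valid for $\|x\|<3$, and the second for $\|x\|>2$. The function $(u,w)\mapsto u+\chi(w-u)$ is convex and nondecreasing in both arguments. Thus, $\bar f$ is convex near every point, and hence convex. By the chain rule, $L_1(\bar f),\dots,L_p(\bar f)$ are bounded by a constant $C_p$.

Further, $\bar f\ge0$, and $\bar f(x^*)=0$ at the unit vector $x^*=\rho\sum_iv_i$. If $\|x\|>2$, then $\bar f(x)>1>C_p\epsilon$. If $\|x\|\le2$ and $t_T(x)\le\rho/2$, then the mean of the numbers $s_i(x)$ is at least $2\gamma$. By Jensen's inequality,
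$$\bar f(x)\ge F(x)\ge T\phi(2\gamma)\ge T\gamma^{r+1}>C_p\epsilon.\qquad\square$$

We can now write down the program which is given to the minimization algorithm.

> **Program for the function $f$** (5.4)
>
> **1.** If $\|x\|>2$, return the derivatives of $H/C_p$ at $x$.
>
> **2.** Otherwise, run (3.1) at $x$, and form $\hat F=\sum_{i\le\min\{j+1,T\}}\phi(s_i(\cdot))$.
>
> **3.** Return the derivatives of orders $0,\dots,q$ of $\big(\hat F+\chi(H-\hat F)\big)/C_p$ at $x$.

All formulas here are piecewise polynomials of bounded degree, so they can be evaluated exactly. Listing the entries of all derivatives takes $(nT)^{O(1)}B^2$ operations.

For large $n$, it is cheaper to return the derivatives in *factored form*: the Taylor polynomial in $h$ is written as a polynomial in $\|h\|^2$ and in explicitly listed linear forms. Here these forms are $\langle x,h\rangle$ and the known $\langle v_i,h\rangle$. This takes $nT^{O(1)}B^2$ operations, including an explicit gradient.

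**Lemma 6** *Let $\theta<\gamma/4$, and let the output of (3.1) be correct. Then (5.4) satisfies (1.2) with $\delta=0$ if $r=p$, and with $\delta=O(T\theta)$ if $r<p$.*

**Proof:**
Let $\|x\|\le2$. The terms omitted from $\hat F$ have indices $i\ge j+2$. By (3.3), they satisfy $|s_i(x)|\le4\theta<\gamma$. If $r=p$, they vanish in a neighborhood of $x$.

If $r<p$, then $q\le r$. For $k\le q$, the $k$th derivative of an omitted term is $O(\theta^{r+1-k})=O(\theta)$. Hence,
$$\|D^kF(x)-D^k\hat F(x)\|=O(T\theta),\qquad k=0,\dots,q.$$
The derivatives of $F$, $\hat F$ and $H$ at $x$ are bounded, and $\chi,\dots,\chi^{(q)}$ are Lipschitz continuous. The chain rule completes the proof. $\square$

**Theorem 3** *Fix $1\le q\le p$ and $c\ge1$. There are constants $C$ and $\sigma_0>0$ such that the following holds for all $\sigma\in(0,\sigma_0)$ and $\eta>0$. Consider the instances with*
$$W^{-2\sigma}\le\epsilon\le W^{-\sigma},\qquad\delta=\begin{cases}0,&\text{if } r=p,\\ \epsilon^c,&\text{if } r<p,\end{cases}$$
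*and the running time*
$$O\left((W\epsilon^{-\alpha})^{1-\eta}\right). \tag{5.5}$$

**a)** *If some algorithm solves in time (5.5) all these instances with $n\le\epsilon^{-C}$, then both the OV and the ET conjectures are false. Hence, so are the Strong Exponential Time Hypothesis and the 3SUM and APSP conjectures.*

**b)** *If some algorithm solves in time (5.5) all these instances with deterministic programs, where derivatives of order two and higher may be returned in factored form, then the ET conjecture is false. Hence, so are the 3SUM and APSP conjectures.*

**Proof:**
Define $\beta$ by the equation $\frac{\beta}{\alpha(1-\beta)}=\frac32\sigma$. It tends to zero with $\sigma$. Take an input of OV or ET with large $N$. Let $T=\Theta(M^\beta)$ be a power of four, and define $\epsilon$ by (5.3).

Choose $\theta=T^{-O(1)}$ so small that Lemma 6 gives the required accuracy. Let $\nu=\lceil2/\epsilon\rceil$. By Theorem 2, the program (5.4) then fails with probability at most $2^{-1/\epsilon}$. It calls Check at most $T^{c_1}$ times, where the integer $c_1$ depends only on $p$ and $c$. In particular, $c_1$ does not depend on the length $S$ of the answers.

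*The cost of the program in case a).* Apply Lemma 3 with $J=T^{c_1}$. This is allowed for small $\beta$. The call of Solve, and all calls of Check together, take time $\tilde O(M/T)$. Since $S=\tilde O(T^{c_1})$, for large $N$ we have $n\le T^{O(1)}\le\epsilon^{-C}$. All other operations take time $T^{O(1)}B^2$. The exponents here do not depend on $\beta$, so for small $\beta$ this is at most $(M/T)B^2$.

*The cost of the program in case b).* Apply Lemma 4, and stop if it declares that a solution exists. Otherwise, (5.4) is deterministic. By (3.2), all its operations except the call of Solve take time $T^{O(1)}M^{0.98}B^2$. Again, for small $\beta$ this is at most $(M/T)B^2$.

*The reduction.* In both cases, the text of (5.4) consists of a fixed code, the combinatorial input, and $O(T)$ numbers. Thus, we have constructed an instance with
$$W=\frac MT\ln^{O(1)}M,\qquad\epsilon=W^{-3\sigma/2+o(1)},\qquad W\epsilon^{-\alpha}=\tilde O(M).$$
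We have done this without solving any task.

The assumed algorithm finds an $\epsilon$-solution $x$ in time $\tilde O(M^{1-\eta})$. By Lemma 5, after truncating $x$ to $O(\ln n)$ digits, we still have
$$\|x\|\le2,\qquad t_T(x)>\rho/4>\theta\|x\|.$$
Run (3.1) at this point, in time $\tilde O(W)$. By (3.3), it returns $j=T$, and therefore all answers $y_1,\dots,y_T$. They decide the combinatorial problem.

The success probability is $\frac23-o(1)$, and it can be increased by a constant number of repetitions. The total time is
$$\tilde O\left(M^{1-\eta}+M^{1-\beta}+M^{0.97}\right).$$
These exponents do not depend on the size $b$ of the weights in ET. This contradicts the corresponding conjecture. $\square$

Take $c\ge c_0$ and a small $\sigma$. For the instances of part a), the last term in (2.5) is smaller than $W$. Thus, Theorems 1 and 3 give the following statement.

**Corollary 1** *Assume the Strong Exponential Time Hypothesis, or the 3SUM conjecture, or the APSP conjecture. Then, for all $1\le q\le p$, the optimal running time on these instances is $(W\epsilon^{-\alpha})^{1\pm o(1)}$.*

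Since $\sigma$ can be arbitrarily small, Theorem 3 also excludes any general guarantee of the form
$$W^{1+o(1)}\epsilon^{-\alpha+\eta}+W^{1-\eta}(n/\epsilon)^{O(1)},\qquad\eta>0.$$
So, the exponent cannot be improved even with an arbitrary polynomial amount of auxiliary computation. For $q=2$ and every $p\ge3$, the optimal time is $W\epsilon^{-1/5}$, up to subpolynomial factors.

## 6 Linear systems and nonsmooth problems

Theorem 2 does not depend on the particular function (5.1). It applies whenever the oracle, at a point spanned by the first $j$ directions, involves only one new direction. This is the zero-chain property of [5]. Let us use it for two other classical bounds [16].

**Theorem 4** *Assume the ET conjecture. Fix $c\ge1$. For all sufficiently small $\sigma>0$ and all $\eta>0$, the following holds for deterministic programs of cost $W$, understood as in Definition 1.*

**a)** *Let $\kappa^{-1}I\preceq A\preceq I$ with $W^\sigma\le\kappa\le W^{2\sigma}$, and let the program compute $Ax$ with error at most $\kappa^{-c}\|x\|$. No algorithm, given the program and a vector $b$, can always find $x$ with $\|x-A^{-1}b\|\le\frac12\|A^{-1}b\|$ in time $O((W\sqrt\kappa)^{1-\eta})$.*

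**b)** *Let $W^{-2\sigma}\le\epsilon\le W^{-\sigma}$, and let the program compute exact values and subgradients of a convex $1$-Lipschitz function on the unit ball. No algorithm can always minimize this function over the ball with accuracy $\epsilon$ in time $O((W\epsilon^{-2})^{1-\eta})$.*

**Proof:**
We repeat the reduction of Theorem 3 b), with $T=\Theta(M^\beta)$ for a suitable small $\beta$. In each case, it suffices to give a program which runs (3.1) once, and to show that an approximate solution reveals all answers.

a) Append to the batch $T$ tasks with zero answers. Let $V$ be the matrix with columns $v_1,\dots,v_{2T}$. Define the symmetric tridiagonal matrix $\Lambda$ by
$$\langle\Lambda t,t\rangle=t_1^2+\sum_{i=2}^{2T}(t_i-t_{i-1})^2.$$
Since $t_i^2\le2T\langle\Lambda t,t\rangle$, we have $\frac1{4T^2}I\preceq\Lambda\preceq4I$. Put
$$A=\tfrac14\left(I+V(\Lambda-I)V^\top\right),\qquad b=\tfrac14v_1,\qquad\kappa=16T^2.$$
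The vector $b$ is computed by one call of Solve, and $A^{-1}b=\sum_iv_i$.

The program runs (3.1), forms $\hat t=(t_1(x),\dots,t_j(x),0,\dots,0)$, and returns $\frac14(x+V(\Lambda-I)\hat t)$. This uses only the first $j+1$ columns of $V$. By (3.3), the error is at most $\theta\|x\|$.

If $\|x-A^{-1}b\|^2\le T/2$, then $\|x\|\le3\sqrt T$, and $t_i(x)\ge\frac14$ for some $i>T$. For small $\theta$, procedure (3.1) at the truncated point returns $j>T$, and hence all the original answers.

b) Let
$$f(x)=\max_{1\le i\le T}\{-t_i(x)-i\gamma\},\qquad\epsilon=\rho/4,$$
so that $T=\epsilon^{-2}/16$. Take $\theta<\gamma/2$. By (3.3), on the unit ball all terms with $i>j+1$ are smaller than the term with $i=j+1$. So, one run of (3.1) gives the exact value and a subgradient. Since $f(\rho\sum_iv_i)<-\rho$, every $\epsilon$-solution satisfies $t_T(x)\ge\rho/2$. $\square$

## 7 Conclusion

The two-dimensional classification proposed in [20] does not depend on keeping the oracle closed. Under any of three standard conjectures, its exponents are the exponents of the running time for arbitrary algorithms. Thus, a further polynomial acceleration must rely on a property of the objective which is stronger than smoothness and the availability of its code.

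Three questions remain open. First, for $r<p$ our programs have an error of order $\epsilon^c$, and the dimension grows with $c$. We do not know whether these entries of the table remain valid for exact programs. Second, we treat only the case when $1/\epsilon$ is a small power of $W$, and we have not tried to find the largest such power. Third, our bounds are for general programs. They do not apply to restricted descriptions, such as a sparse matrix given by its entries or the minimax models of [17]. It would be interesting to find the simplest description of the objective for which the black-box bounds are still valid.
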